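# Distributed Online Convex Optimization with Limited Bits: Optimal Regret in Every Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed online convex optimization (D-OCO), $n$ learners share one decision and coordinate through a server. Yang, Li and Zhang (2026) found the optimal regret when messages pass through a worst-case $\delta$-contractive compressor. This leaves open what a given number of bits can achieve when the code may be chosen freely. We answer that question for every convex domain and every symmetric convex set of gradients. With $B_\uparrow$ bits per round from each learner and $B_\downarrow$ from the server, the minimax regret for large $T$ is, up to absolute constants,

$$\Big(M+\frac{\Gamma}{\sqrt{\min\{B_\downarrow,\,nB_\uparrow\}}}\Big)\sqrt T .$$

Here $M$ is the classical constant of uncompressed online learning. The new quantity $\Gamma$ is the Gaussian width of the gradient set in the local metric of the best regularizer. The lower bound holds for all protocols, including those with memory, shared randomness and variable-length codes. For equal budgets, the bound is attained by deterministic Follow-the-Regularized-Leader with a preemptive form of error feedback and fixed-length messages. We compute $\Gamma$ in several families, identify problems in which three bits per round give dimension-free regret, and derive rates for constrained stochastic optimization.

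## 1 Introduction

Distributed online convex optimization (D-OCO) models the training of one shared model on data streams held by $n$ learners connected to a server. In round $t$, all learners play a decision $w_t$ from a convex domain $\mathcal W\subset\mathbb R^d$. An adversary then chooses convex losses $f_{1,t},\dots,f_{n,t}$ with gradients in a set $\mathcal G$, and messages are exchanged. The goal is to minimize the regret

$$R_T=\frac1n\sum_{t=1}^T\sum_{i=1}^n f_{i,t}(w_t)-\min_{u\in\mathcal W}\frac1n\sum_{t=1}^T\sum_{i=1}^n f_{i,t}(u).$$

The basic question is how the regret depends on the length of the messages. Yang, Li and Zhang (2026) studied it for $\delta$-contractive compressors in Euclidean geometry. They combined error feedback (EF) with Follow-the-Regularized-Leader (FTRL), obtained regret of order $\sqrt{T/\delta}$, and gave a matching lower bound.

That result does not determine the value of a bit. Its lower bound concerns one compressor, which erases messages at random. Its upper bound is no better than $\sqrt{Td/B}$ with $B$ bits, whatever the structure of the problem, because $\delta$-contraction on $\mathbb R^d$ costs order $\delta d$ bits (Albasyoni et al., 2020). The information-theoretic bounds of stochastic optimization do not settle the question either. They assume that each gradient is encoded on its own, which excludes EF.

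In this paper, we determine the minimax regret over all protocols for every pair $(\mathcal W,\mathcal G)$. For a regularizer $\psi$, write $\operatorname{osc}\psi=\max_{\mathcal W}\psi-\min_{\mathcal W}\psi$, and let $\mathcal G_u=\nabla^2\psi(u)^{-1/2}\mathcal G$ be the gradient set in the local metric at $u$. Define

$$M=\inf_\psi\sqrt{\operatorname{osc}\psi}\,\max_{u\in\mathcal W}\operatorname{rad}(\mathcal G_u),\qquad \Gamma=\inf_\psi\sqrt{\operatorname{osc}\psi}\,\max_{u\in\mathcal W}\operatorname{gw}(\mathcal G_u), \tag{1}$$

where rad is the Euclidean radius and gw is the Gaussian width. Let $B=\min\{B_\downarrow,nB_\uparrow\}$. We prove that, for all sufficiently large $T$, the minimax regret $V_T$ satisfies

$$\frac1{64}\Big(M+\frac{\Gamma}{\sqrt B}\Big)\sqrt T\;\le\;V_T\;\le\;C\Big(M+\frac{\Gamma}{\sqrt B}\Big)\sqrt T \tag{2}$$

with an absolute constant $C$. Thus order $(\Gamma/M)^2$ bits per round are necessary and sufficient to retain the uncompressed regret. This number ranges from a constant to $d$. When $\mathcal W$ is a Euclidean ball, the characterization holds as soon as $BT\ge d$.

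The main difficulty is the lower bound, since an encoder with memory can summarize any predictable sequence of gradients cheaply. We construct an entropy-like functional of the uncertainty in the cumulative gradient. The adversary can raise it by a Gaussian width in every round, while a message lowers it by at most the information it carries. We then show that any protocol with small regret yields a regularizer that is good in the sense of (1).

For the upper bound, we expand gradients in a dictionary whose codewords have very different lengths. Under a strict per-round budget, long codewords would block urgent corrections. Our EF scheme lets a more urgent correction interrupt the current one, and the dictionary is built so that interrupted corrections do little harm.

## 2 Related Work

### 2.1 Distributed Offline Optimization

EF was introduced by Seide et al. (2014) and analyzed for contractive compressors by Karimireddy et al. (2019), among others. A second approach uses unbiased quantizers (Alistarh et al., 2017). Gandikota et al. (2021) obtain these by sampling from a convex hull, as our first algorithm does.

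The closest work on geometry is that of Mayekar and Tyagi (2020). For dual pairs of $\ell_p$ norms, they determine the precision needed by memoryless fixed-length quantizers, up to logarithmic factors. Acharya et al. (2021) allow the quantizer to be chosen adaptively, but it still acts on the current gradient only. These lower bounds use independent samples, which an encoder with memory could average before sending. Acharya et al. (2019) obtain communication sublinear in $d$ for linear models with $\ell_p$ constraints.

### 2.2 Distributed Online Convex Optimization

Besides Yang, Li and Zhang (2026), contractive compression has been studied on peer-to-peer networks (Yang et al., 2026a,b; Zhou et al., 2026). Van der Hoeven et al. (2022) count bits and obtain a factor of order $\sqrt{1+d/B}$, up to logarithms, for separately encoded Euclidean gradients.

Without communication constraints, Srebro et al. (2011) showed that mirror descent is optimal in every symmetric geometry up to logarithms. Gatmiry et al. (2024) removed the logarithm for the coefficient of $\sqrt T$. Their result corresponds to the term $M$ in (2). To our knowledge, no such characterization was known under a bit budget.

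We use several tools from other areas:

- The dictionary starts from the majorizing measure theorem (Talagrand, 1987), whose relation to variable-length codes is discussed by Chu and Raginsky (2023).
- The uncertainty functional is an analogue, for probability measures, of the Wills functional (Vitale, 1996; Mourtada, 2023).
- Measuring communication by directed information is standard in control (Kostina and Hassibi, 2019).
- We pass from quadratic to general regularizers through a game of Kohn and Serfaty (2010). Drenska and Kohn (2020) use related methods for prediction with experts.

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\langle x,y\rangle_H=x^\top Hy$, and $\|x\|_H^2=\langle x,x\rangle_H$. The vector $\xi$ has the standard Gaussian law $\gamma$. For a compact set $S$, let $h_S(x)=\max_{u\in S}\langle u,x\rangle$, $\operatorname{gw}(S)=\mathbb E h_S(\xi)$ and $\operatorname{rad}(S)=\max_{u\in S}\|u\|$. The unit $\ell_p$ ball is $\mathbb B_p$.

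The symbols $c$, $C$ and $\asymp$ involve absolute constants only. Constants in $O(\cdot)$ may depend on $\mathcal W,\mathcal G,n$ and the budgets, but not on $T$. Information is measured in nats.

**Assumption 3.1 (geometry).** The sets $\mathcal W,\mathcal G\subset\mathbb R^d$ are compact and convex, both contain $0$ in their interiors, and $\mathcal G=-\mathcal G$.

**Assumption 3.2 (adversary).** The convex losses of round $t$ may depend on $w_1,\dots,w_t$. The adversary sees neither the messages nor the protocol's randomness. Learner $i$ receives a subgradient $g_{i,t}\in\partial f_{i,t}(w_t)\cap\mathcal G$.

**Assumption 3.3 (communication protocol).** In each round, every learner sends a message to the server, which then broadcasts a message. A message may be any randomized function of everything its sender has seen. It belongs to a prefix-free code determined by a shared random seed and the earlier broadcasts. The decision $w_t$ is also determined by the seed and the earlier broadcasts. Against every adversary, each learner sends at most $B_\uparrow T$ bits in expectation, and the server at most $B_\downarrow T$, where $B_\uparrow,B_\downarrow\ge3$.

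Let $V_T$ be the infimum over protocols of the supremum over adversaries of $\mathbb ER_T$. Put $g_t=\frac1n\sum_i g_{i,t}$, $\theta_{i,t}=-\sum_{s\le t}g_{i,s}$ and $\theta_t=\frac1n\sum_i\theta_{i,t}$. By convexity,

$$R_T\le\sum_{t=1}^T\langle g_t,w_t\rangle+h_{\mathcal W}(\theta_T), \tag{3}$$

with equality for linear losses.

**Definition 3.4 (complexities).** A *regularizer* is a $C^2$ function on a neighborhood of $\mathcal W$ with positive definite Hessian. The infima in (1) range over regularizers. We set

$$A=M+\Gamma/\sqrt B,\qquad r(H)=\operatorname{rad}(H^{1/2}\mathcal G),\qquad \ell(H)=\operatorname{gw}(H^{1/2}\mathcal G).$$

On positive semidefinite matrices, $r$ and $\ell$ are nondecreasing, subadditive and homogeneous of degree $1/2$. They satisfy $\sqrt{2/\pi}\,r\le\ell\le\sqrt d\,r$.

Both of our algorithms use the next two lemmas.

**Lemma 3.5 (dictionary).** For every $H\succ0$ there are finitely many vectors $p_k$, with prefix-free codewords of lengths $L_k\ge1$, and a number $\Lambda\le C\ell(H)$ such that

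$$\mathcal G\subset\operatorname{conv}\{p_k/L_k\},\qquad |\langle p_j,p_k\rangle_H|\le\Lambda^2\min\{L_j,L_k\}\quad\text{for all }j,k.$$

The vectors come in opposite pairs with equal codeword lengths.

**Lemma 3.6 (potential).** There is a smooth convex function $\Phi$ on $\mathbb R^d$, with bounded second and third derivatives, such that everywhere

$$\nabla\Phi\in\mathcal W,\qquad h_{\mathcal W}\le\Phi\le h_{\mathcal W}+3,\qquad r(\nabla^2\Phi)\le3M,\qquad \ell(\nabla^2\Phi)\le3\Gamma .$$

Playing $\nabla\Phi(\eta\theta_{t-1})$ is FTRL with the conjugate function $\Phi^*$ as its penalty.

**Anchors.** We reserve one bit per round on every link for a coarse estimate of $\theta_t$. Time is cut into windows of length $O(\log T)$. At the start of a window, each learner rounds its current $\theta_{i,t}$ to $\mathbb Z^d$. It sends this vector during the first half of the window, and the server broadcasts the sum of the $n$ vectors during the second half. At all times, learner $i$ and the server therefore share a vector $\tilde\theta_{i,t}$ with $\|\tilde\theta_{i,t}-\theta_{i,t}\|=O(\log T)$, and everyone knows $\tilde\theta_t=\frac1n\sum_i\tilde\theta_{i,t}$.

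## 4 Main Results

We start with a randomized algorithm, then prove that no protocol improves on it, and then give a deterministic algorithm with fixed-length messages. Finally, we evaluate the bounds. Proofs are in the appendices.

### 4.1 Follow-the-Sampled-Leader

An unbiased gradient estimate must have small variance in two metrics. One governs the movement of the decision. The other governs the accumulated noise, which matters because the comparator is chosen in hindsight. The anchors make both metrics approximately public.

**Algorithm 1: Distributed Follow-the-Sampled-Leader.** Set $\beta=B/6$ and $\hat\theta_0=0$. Fix $\epsilon>0$ with $\ell(\epsilon I)\le\Gamma$. In round $t$:

1. Play $w_t=\nabla\Phi(\eta\hat\theta_{t-1})$.
2. Form $H_t=\nabla^2\Phi(\eta\hat\theta_{t-1})+\nabla^2\Phi(\eta\tilde\theta_{t-1}-\eta\hat\theta_{t-1})+\epsilon I$. From a fixed finite list, select $H$ with $H_t\preceq H\preceq2H_t$, and take its dictionary.
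3. Learner $i$ writes $g_{i,t}=\sum_k\lambda_{ik}p_k/L_k$ as a convex combination. It draws independent $N_{ik}\sim\operatorname{Poisson}(\beta\lambda_{ik}/(nL_k))$ and sends $N_{ik}$ copies of codeword $k$.
4. The server broadcasts all codewords received. Everyone sets $v_t=\beta^{-1}\sum_{i,k}N_{ik}p_k$ and $\hat\theta_t=\hat\theta_{t-1}-v_t$.

Each codeword is preceded by a 1, and each list of codewords ends with a 0. The finite list in step 2 exists because $H_t$ stays in a compact set of positive definite matrices.

**Theorem 4.1.** With $\eta=1/(A\sqrt T)$, Algorithm 1 respects the budgets and satisfies
$$\mathbb ER_T\le CA\sqrt T+O(\log T).$$

**Theorem 4.2.** Suppose $\mathcal W\subset D\mathbb B_2$. Run Algorithm 1 with $H=I$, with $\Phi(x)=\max_{u\in\mathcal W}\{\langle x,u\rangle-\|u\|^2/2\}$ and with a suitable $\eta$. Then for every $T$,
$$\mathbb ER_T\le CD\Big(\operatorname{rad}(\mathcal G)+\frac{\operatorname{gw}(\mathcal G)}{\sqrt B}\Big)\sqrt T .$$

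### 4.2 Lower Bounds

The lower bounds rest on the following game of $P$ rounds. Let $V\subset\mathbb R^d$ be a finite symmetric set containing $0$. In round $t$, a player draws $b_t$ from a finite subset of $\mathbb R^d$, and then an opponent draws $v_t\in V$. A strategy specifies the conditional law of each move given all earlier moves. Put $X_t=v_1+\dots+v_t$. For $\rho\in(0,\infty]$, let $\tau$ be the first time with $\|X_t\|\ge\rho$, or $P$ if there is none.

**Lemma 4.3 (width versus information).** For every player there is an opponent with $v_t=0$ for $t>\tau$ and

$$\mathbb E\Big[\|X_P\|^2-\sum_{t\le P}\langle v_t,b_t\rangle\Big]\ge\operatorname{gw}(V)\,\mathbb E\tau-\sum_{t<P}I(v_{1:t};b_{t+1}\mid b_{1:t})-\frac d2-\ln P .$$

For a Euclidean ball, one application of the lemma suffices. For a general domain, the adversary plays many short copies of the game, each in its own metric.

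**Theorem 4.4.** For every $\mathcal W,\mathcal G,n,B_\uparrow,B_\downarrow$,
$$\liminf_{T\to\infty}\frac{V_T}{\sqrt T}\ge\frac{A}{62}.$$

**Theorem 4.5.** If $\mathcal W=D\mathbb B_2$ and $BT\ge d$, then
$$V_T\ge cD\Big(\operatorname{rad}(\mathcal G)+\frac{\operatorname{gw}(\mathcal G)}{\sqrt B}\Big)\sqrt T .$$

**Remark.** Theorems 4.1 and 4.4 give (2). Both lower bounds use linear losses that are identical across learners. For deterministic protocols, they yield a fixed hard sequence of losses. For randomized protocols, they use the adaptivity in Assumption 3.2, and we make no claim about oblivious adversaries.

### 4.3 Our Improved Algorithm

Algorithm 1 meets its budget only on average. We now require every message to have exactly $B$ bits, for an integer $B\ge3$, and we use no randomness.

Fix $H$ and its dictionary, and define the seminorms

$$[x]=\max_{g\in\mathcal G}\langle g,x\rangle_H\quad\le\quad\nu(x)=\max_k\frac{\langle p_k,x\rangle_H}{L_k}.$$

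To first order, an error $x$ in the cumulative gradient costs at most $\eta[x]$ in one round. We keep $[x]$ small by greedy corrections, as in matching pursuit (Mallat and Zhang, 1993), and we allow one correction to interrupt another.

**Algorithm 2: Preemptive error feedback.** The sender observes $z_0,z_1,\dots$ with increments in $\mathcal G/8$. It starts with $e=z_0$ and an empty stack. The receiver starts with $\hat z=0$. In slot $s\ge1$:

1. Let $\pi$ be the priority of the top entry, or $\Lambda^2$ if the stack is empty. If $\nu(e)>2\pi$, push an index $k$ attaining $\nu(e)$, with priority $\nu(e)$, and set $e\leftarrow e-p_k$.
2. Send two bits: whether a push occurred, and the next bit of the top codeword (a dummy if the stack is empty). If this completes codeword $k$, pop it, and the receiver sets $\hat z\leftarrow\hat z+p_k$.
3. Set $e\leftarrow e+z_s-z_{s-1}$.

The receiver decodes by keeping a stack of partial codewords.

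Let $m=\lfloor(B-1)/2\rfloor\ge B/4$. To *track* a sequence $Z_0,\dots,Z_P$ with increments in $2\mathcal G$, run $m$ slots per round on the linear interpolation of $\frac m{16}Z_j$. The estimate $\hat Z_j$ is $16/m$ times the average of $\hat z$ over the slots of round $j$.

**Lemma 4.6 (tracking).** The estimates satisfy $\|\hat Z_j\|_H\le16\Lambda P$ and
$$\sum_{j=1}^P[Z_j-\hat Z_j]\le\|Z_0\|_H^2+P\Big(2r(H)^2+\frac{144\Lambda^2}{m}\Big).$$

The server cannot apply this lemma to the estimates it receives, because they may jump. It first replaces them by a path with increments in $2\mathcal G$.

**Algorithm 3: Distributed Follow-the-Tracked-Leader.** Play $w_1=\nabla\Phi(0)$ and use epochs of length $P=\lceil T^{1/14}\rceil$. For the epoch following round $t_0$, set $H=\nabla^2\Phi(\eta\tilde\theta_{t_0})+P^{-4}I$ and $Y_0=0$, and restart all trackers. In round $t_0+j$:

1. Learner $i$ tracks $Z_{i,j}=\theta_{i,t_0+j}-\tilde\theta_{i,t_0}$ to the server, which forms $\bar Z_j=\frac1n\sum_i\hat Z_{i,j}$.
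2. The server picks $y_j\in\arg\max_{g\in\mathcal G}\langle g,\bar Z_j-Y_{j-1}\rangle_H$, sets $Y_j=Y_{j-1}+2y_j$, and tracks $Y_j$ to the learners.
3. The next decision is $\nabla\Phi(\eta\tilde\theta_{t_0}+\eta\hat Y_j)$.

**Theorem 4.7.** Algorithm 3 is deterministic and uses $B$ bits per message. With $\eta=1/(A\sqrt T)$, for every sequence of losses,
$$R_T\le CA\sqrt T+O(T^{3/7}\log^2T).$$

**Remark.** When $B_\uparrow=B_\downarrow$, randomization and variable-length coding therefore improve the coefficient of $\sqrt T$ by at most an absolute constant.

### 4.4 Evaluating the Bounds

**Proposition 4.8.**

- (a) If $\mathcal W=\mathbb B_2$, then $M\asymp\operatorname{rad}(\mathcal G)$ and $\Gamma\asymp\operatorname{gw}(\mathcal G)$.
- (b) If $\mathcal G=\mathbb B_2$, then $M\asymp\operatorname{diam}(\mathcal W)$ and $\Gamma\asymp\operatorname{gw}(\mathcal W)$.
- (c) If $\mathcal W=\mathbb B_p$ and $\mathcal G=\mathbb B_q$ with $1<p,q\le\infty$, then $\Gamma$ equals $d^{\max\{0,\,3/2-1/p-1/q\}}$ up to factors depending only on $p,q$.
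- (d) If $\mathcal W=\mathbb B_1$ and $\mathcal G=\mathbb B_\infty$, then $M\asymp\sqrt{\log2d}$ and $\Gamma\asymp\sqrt d$.

Standard width estimates (see Plan and Vershynin, 2013, for the second row) give the following rates.

| Domain | Gradient set | Order of $V_T/\sqrt T$ |
|---|---|---|
| $\mathbb B_2$ | $\mathbb B_2$ | $1+\sqrt{d/B}$ |
| $\mathbb B_2$ | $\mathbb B_2\cap\sqrt k\,\mathbb B_1$, $1\le k\le d$ | $1+\sqrt{k\log(2d/k)/B}$ |
| Frobenius ball in $\mathbb R^{k\times k}$ | nuclear norm ball | $1+\sqrt{k/B}$ |
| $\mathbb B_1$ | $\mathbb B_2$ | $1+\sqrt{\log(2d)/B}$ |
| $\mathbb B_1$ | $\mathbb B_\infty$ | $\sqrt{\log2d}+\sqrt{d/B}$ |
| $\mathbb B_{4/3}$ | $\mathbb B_{4/3}$ | $1$ |

The first row shows that no code improves on the rate of Yang, Li and Zhang (2026) with $\delta=\min\{1,B/d\}$. The last row shows that a bit budget changes which regularizer is best. There the Euclidean regularizer is optimal for $M$, but it only gives $d^{1/4}$ for $\Gamma$.

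## 5 Application to Distributed Stochastic Convex Optimization

Consider minimizing $f=\frac1n\sum_if_i$ over $\mathcal W$, where the $f_i$ are convex and possibly non-smooth. Each learner can draw unbiased stochastic subgradients that lie in $\mathcal G$. Following Cutkosky (2019), the learners query at $x_t=\frac1t\sum_{s\le t}w_s$ and feed the resulting linear losses to the online algorithm.

**Theorem 5.1.** With Algorithm 1 or 3 and large $T$, the last iterate satisfies
$$\mathbb Ef(x_T)-\min_{\mathcal W}f\le \frac{CA}{\sqrt T}.$$
In the setting of Theorem 4.2, the error is at most $CD(\operatorname{rad}(\mathcal G)+\operatorname{gw}(\mathcal G)/\sqrt B)/\sqrt T$ for every $T$.

**Remark.** Take $\mathcal W=\mathbb B_\infty$, $\mathcal G=\mathbb B_1$, one learner and three-bit messages. Memoryless fixed-length quantizers have error at least $cd/\sqrt T$ (Mayekar and Tyagi, 2020, proof of Theorem 6.1). Since $\mathbb B_\infty\subset\sqrt d\,\mathbb B_2$, Algorithm 3 achieves $C\sqrt{d\log(2d)/T}$. Lower bounds for memoryless encoders can thus fail by a polynomial factor for general protocols. We do not claim that Theorem 5.1 is optimal offline.

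## 6 Conclusion and Future Work

We characterized the coefficient of $\sqrt T$ in the minimax regret of bit-limited D-OCO, up to absolute constants, for every domain and every symmetric gradient set. FTRL remains universal, provided that the regularizer controls the Gaussian width of the gradients as well as their radius.

Several questions remain. For general domains, we have not quantified the horizon at which (2) begins to hold. Our dictionaries and regularizers need not be efficiently computable. We also do not know whether the gain from $n$ on the uplink survives with fixed-length messages, or what the analogue of (2) is for strongly convex losses.

## References

- J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT, 2014.
- J. Acharya, C. Canonne, P. Mayekar, H. Tyagi. Information-constrained optimization: can adaptive processing of gradients help? arXiv:2104.00979, 2021.
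- J. Acharya, C. De Sa, D. Foster, K. Sridharan. Distributed learning with sublinear communication. ICML, 2019.
- A. Albasyoni, M. Safaryan, L. Condat, P. Richtárik. Optimal gradient compression for distributed and federated learning. arXiv:2010.03246, 2020.
- D. Alistarh, D. Grubic, J. Li, R. Tomioka, M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. NeurIPS, 2017.
- Y. Chu, M. Raginsky. Majorizing measures, codes, and information. ISIT, 2023.
- A. Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML, 2019.
- N. Drenska, R. Kohn. Prediction with expert advice: a PDE perspective. J. Nonlinear Sci., 2020.
- L. Evans, R. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.
- V. Gandikota, D. Kane, R. Maity, A. Mazumdar. vqSGD: Vector quantized stochastic gradient descent. AISTATS, 2021.
- K. Gatmiry, J. Schneider, S. Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336, 2024.
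- D. van der Hoeven, H. Hadiji, T. van Erven. Distributed online learning for joint regret with communication constraints. ALT, 2022.
- Y. Hu. Itô–Wiener chaos expansion with exact residual and correlation, variance inequalities. J. Theoret. Probab., 1997.
- S. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.
- R. Kohn, S. Serfaty. A deterministic-control-based approach to fully nonlinear parabolic and elliptic equations. Comm. Pure Appl. Math., 2010.
- V. Kostina, B. Hassibi. Rate-cost tradeoffs in control. IEEE Trans. Automat. Control, 2019.
- S. Mallat, Z. Zhang. Matching pursuits with time-frequency dictionaries. IEEE Trans. Signal Process., 1993.
- P. Mayekar, H. Tyagi. Limits on gradient compression for stochastic optimization. arXiv:2001.09032, 2020.
- J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.
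- Y. Plan, R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression. IEEE Trans. Inform. Theory, 2013.
- F. Seide, H. Fu, J. Droppo, G. Li, D. Yu. 1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs. Interspeech, 2014.
- N. Srebro, K. Sridharan, A. Tewari. On the universality of online mirror descent. NeurIPS, 2011.
- M. Talagrand. Regularity of Gaussian processes. Acta Math., 1987.
- M. Talagrand. *The Generic Chaining*. Springer, 2005.
- R. Vitale. The Wills functional and Gaussian processes. Ann. Probab., 1996.
- S. Yang, D.-Y. Li, L. Zhang. Distributed online convex optimization with compressed communication: optimal regret and applications. arXiv:2604.09276, 2026.
- S. Yang, W. Yang, W. Jiang, L. Zhang. Distributed online convex optimization with efficient communication: improved algorithm and lower bounds. arXiv:2601.04907, 2026a.
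- S. Yang, W. Yang, W. Jiang, Y. Wan, L. Zhang. Optimal regret for communication-efficient decentralized online learning. arXiv:2610.38334, 2026b.
- H. Zhou, X. Wang, C. Yao, M. Song, Y. Wan. Revisiting decentralized online convex optimization with compressed communication. arXiv:2607.01665, 2026.

## A Proof of Theorems

Throughout the appendices, $h=h_{\mathcal W}$.

### A.1 Proof of Theorems 4.1 and 4.2

Let $\mathbb E_t$ condition on the past and on the gradients of round $t$. Counting the final 0 and the anchor bit, learner $i$ sends on average
$$2+\sum_k\frac{\beta\lambda_{ik}(L_k+1)}{nL_k}\le2+\frac{2\beta}n\le B_\uparrow$$
bits. The server sends on average at most $2+2\beta\le B_\downarrow$ bits. The Poisson moments and $\|p_k\|_H^2\le\Lambda^2L_k$ give
$$\mathbb E_tv_t=g_t,\qquad \mathbb E_t\|v_t-g_t\|_H^2\le\Lambda^2/\beta .$$

For Theorem 4.1, we have $\ell(H_t)\le7\Gamma$, so $\Lambda\le C\Gamma$. Only finitely many dictionaries occur, so $\mathbb E_t\|v_t\|^3=O(1)$. Let $e_t=\theta_t-\hat\theta_t=e_{t-1}+v_t-g_t$. Since $\nabla^2\Phi$ is Lipschitz, $\nabla^2\Phi(\eta e_{t-1})\preceq H+O(\eta\log T)I$. Taylor's formula yields

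$$\begin{aligned}
\mathbb E_t\Phi(\eta\hat\theta_t)&\le\Phi(\eta\hat\theta_{t-1})-\eta\langle g_t,w_t\rangle+C\eta^2A^2+O(\eta^3),\\
\mathbb E_t\Phi(\eta e_t)&\le\Phi(\eta e_{t-1})+C\eta^2A^2+O(\eta^3\log T).
\end{aligned}$$

Subadditivity of $h$ gives $\eta h(\theta_T)\le\Phi(\eta\hat\theta_T)+\Phi(\eta e_T)$, and $\Phi(0)\le3$. Summing and using (3),
$$\mathbb ER_T\le6/\eta+C\eta A^2T+O(\eta^2T\log T),$$
which proves Theorem 4.1.

In Theorem 4.2, $\Phi$ is 1-smooth, $\Phi(0)=0$ and $h\le\Phi+D^2/2$. The same argument has no remainder terms and gives
$$\mathbb ER_T\le\frac{D^2}\eta+\frac{\eta T}2\Big(\operatorname{rad}(\mathcal G)^2+\frac{2\Lambda^2}\beta\Big),\qquad\Lambda\le C\operatorname{gw}(\mathcal G).$$
Optimizing $\eta$ completes the proof. ∎

### A.2 Common Setup for the Lower Bounds

Fix a finite symmetric set $\mathcal G_0\subset\mathcal G$ that contains $0$ and whose convex hull contains $\mathcal G/2$. All learners receive the loss $\langle g_t,\cdot\rangle$ with $g_t\in\mathcal G_0$. The adversary rounds the decisions it sees to a fine finite net, which changes the regret by an arbitrarily small amount. We may therefore assume that decisions take finitely many values.

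Let $\omega$ be all the randomness of the protocol. Given $(g_{1:t},w_{1:t})$, the law of $\omega$ is its prior conditioned on producing $w_{1:t}$ from $g_{1:t-1}$. Hence the conditional law of $w_{t+1}$ does not depend on the adversary's strategy. The protocol thus defines a player in the sense of Lemma 4.3, also after any fixed history.

Let $\zeta$ be the adversary's randomness, which is independent of $\omega$. Let $\Pi$ be either the list of all broadcasts or the list of all uplink messages, whichever has the smaller budget. The decisions are functions of $(\omega,\Pi)$, and $g_{1:t}$ is a function of $(\zeta,w_{1:t})$. Given $\omega$, the concatenated messages in $\Pi$ form a prefix-free code. Therefore

$$\sum_{t<T}I(g_{1:t};w_{t+1}\mid w_{1:t})\le I(\zeta;w_{1:T})\le I(\zeta;\Pi\mid\omega)\le BT\ln2. \tag{4}$$

### A.3 Proof of Theorem 4.4

Write $q_{a,H}(z)=\langle a,z\rangle+\frac12\|z\|_H^2$. Say that $H\succ0$ *touches* a function $\Psi$ if, for some $x$ and $a$, we have $\Psi(x+z)\ge\Psi(x)+q_{a,H}(z)$ for all small $z$.

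**Lemma A.1.** Let $\Psi$ be continuous with $h-\kappa\le\Psi\le h$. Suppose that every $H\succ0$ touching $\Psi$ has $r(H)\le r_0$ and $\ell(H)\le\ell_0$. Then $M\le2r_0\sqrt\kappa$ and $\Gamma\le2\ell_0\sqrt\kappa$.

Fix $\alpha>\liminf V_T/\sqrt T$. We work along a sequence $T\to\infty$ for which some protocol guarantees $\mathbb ER_T\le\alpha\sqrt T$. Fix an integer $P$ with $d/2+\ln P\le P/4$, and set

$$s=\sqrt{B/\alpha},\qquad K=\lfloor T/P\rfloor,\qquad\varrho=\frac{P\operatorname{rad}(\mathcal G)}{\sqrt T},\qquad\phi(H)=\max\Big\{\frac{r(H)^2}8,\frac{\ell(H)}{4s}\Big\}.$$

The adversary plays $K$ phases of $P$ rounds, and zero gradients afterwards.

**Step 1: one phase.** Condition on the history $(g_{1:t_0},w_{1:t_0})$ before a phase. Let $z=-T^{-1/2}\sum g_t$, where sums run over the phase, so that $\|z\|\le\varrho$. We claim that for any $a$ and any $H\succ0$ the adversary can ensure

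$$\mathbb E\Big[\frac1{\sqrt T}\sum\langle g_t,w_t\rangle+q_{a,H}(z)\Big]\ge\frac PT\phi(H)-\frac{\mathcal I+P/4}{2Ts^2}. \tag{5}$$

Here $\mathcal I$ is the sum of $I(g_{1:t};w_{t+1}\mid w_{1:t})$ over $t_0<t<t_0+P$, under the conditional law.

If the first term attains the maximum in $\phi$, use independent random signs times a vector $g\in\mathcal G_0$ with $\|g\|_H\ge r(H)/2$. The left side of (5) then equals $P\|g\|_H^2/(2T)$, which suffices.

Otherwise, apply Lemma 4.3 with $\rho=\infty$ and
$$v_t=-sH^{1/2}g_t,\qquad b_t=2s\sqrt T\,H^{-1/2}(w_t-a).$$
The random variable in (5) equals $(\|X_P\|^2-\sum\langle v_t,b_t\rangle)/(2Ts^2)$, and $\operatorname{gw}(V)\ge s\ell(H)/2$. This proves (5).

By the chain rule, $I(g_{1:t};w_{t+1}\mid w_{1:t},g_{1:t_0})\le I(g_{1:t};w_{t+1}\mid w_{1:t})$. So by (4), the expected total over all phases of the subtracted terms in (5) is at most
$$\frac{BT\ln2+T/4}{2Ts^2}\le\frac\alpha2 .$$

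**Step 2: combining phases.** Define $U_0=h$ and

$$U_j(x)=\max\Big\{U_{j-1}(x),\ \sup_{a,\ 0\prec H\preceq TI}\ \Big(\min_{\|z\|\le\varrho}\big[U_{j-1}(x+z)-q_{a,H}(z)\big]+\frac PT\phi(H)\Big)\Big\}. \tag{6}$$

These functions are finite, as the choice $z=0$ shows. The recursion is monotone and commutes with translations and with adding constants. By induction,
$$U_j(x+y)\le U_j(x)+h(y). \tag{7}$$

Suppose $j$ phases remain and the state is $x=\theta_{t_0}/\sqrt T$. If $U_j(x)=U_{j-1}(x)$, the adversary plays zeros. Otherwise it chooses $(a,H)$ within $T^{-2}$ of the supremum in (6) and plays as in Step 1. In the latter case, every outcome satisfies
$$U_{j-1}(x+z)\ge U_j(x)+q_{a,H}(z)-\tfrac PT\phi(H)-T^{-2}.$$
Combine this with (5), sum over the phases, and use equality in (3). We obtain $\mathbb ER_T/\sqrt T\ge U_K(0)-\alpha/2-o(1)$. Hence $U_K(0)<2\alpha$ for large $T$. By (7),
$$h\le U_j\le U_K<h+2\alpha.$$

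**Step 3: removing the time index.** Put
$$\Psi_T(x)=\min_{0\le j\le K}\{U_j(x)-2\alpha j/K\}.$$
Then $h-2\alpha\le\Psi_T<h$, so the minimum is always attained at some $j\ge1$.

Suppose that $0\prec H\preceq TI$ and $\Psi_T(x+z)\ge\Psi_T(x)+q_{a,H}(z)$ for all $\|z\|\le\varrho$. With $j$ attaining the minimum at $x$,
$$U_{j-1}(x+z)\ge\Psi_T(x+z)+\frac{2\alpha(j-1)}K\ge U_j(x)-\frac{2\alpha}K+q_{a,H}(z).$$
Substituting into (6) gives $\frac PT\phi(H)\le2\alpha/K$. Since $KP\ge T/2$, it follows that
$$\phi(H)\le4\alpha. \tag{8}$$

**Step 4: the limit.** By (7), the functions $\Psi_T$ are uniformly Lipschitz. A subsequence converges locally uniformly to some $\Psi$ with $h-2\alpha\le\Psi\le h$.

Let $H$ touch $\Psi$ at $x$ with slope $a$, and let $0<\lambda<1$. On a small closed ball, $\Psi(x+z)-q_{a,\lambda H}(z)$ has its unique minimum at $z=0$. The minimizers $z_T$ of $\Psi_T(x+z)-q_{a,\lambda H}(z)$ on that ball therefore tend to $0$. Since $\varrho\to0$, Step 3 applies for large $T$ at the point $x+z_T$, with slope $a+\lambda Hz_T$ and matrix $\lambda H$. Letting $\lambda\to1$ in (8) gives $\phi(H)\le4\alpha$.

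Lemma A.1 now applies with $\kappa=2\alpha$, $r_0=\sqrt{32\alpha}$ and $\ell_0=16\sqrt{\alpha B}$. It gives $M\le16\alpha$ and $\Gamma\le46\alpha\sqrt B$. Hence $A\le62\alpha$. ∎

### A.4 Proof of Theorem 4.5

By scaling, take $D=1$. Let $G=\operatorname{rad}(\mathcal G)$ and $\sigma=\operatorname{gw}(\mathcal G_0)\ge\operatorname{gw}(\mathcal G)/2$. Random signs times a longest vector of $\mathcal G$ give $V_T\ge G\sqrt{T/2}$, by Khintchine's inequality. This proves the theorem if $\sigma\sqrt{T/B}<2G$, so assume the opposite.

Set $\rho=2\sqrt{BT}$ and $s=4B/\sigma$. Then $sG\le\rho$ and $s\sigma T=\rho^2$. Apply Lemma 4.3 with $P=T$, $v_t=-sg_t$ and $b_t=3\rho w_t$. Equality in (3) gives
$$3\rho sR_T=3\rho\|X_T\|-\sum_t\langle v_t,b_t\rangle .$$
By (4) and $BT\ge d$, the subtracted terms in the lemma total at most $2BT$. Thus
$$3\rho s\,\mathbb ER_T\ge\mathbb E\big[3\rho\|X_T\|-\|X_T\|^2+s\sigma\tau\big]-2BT .$$
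Since $\|X_T\|\le2\rho$, the bracket is at least $\rho\|X_T\|+s\sigma\tau$. This is at least $\rho^2=4BT$, because either $\|X_T\|\ge\rho$ or $\tau=T$. Hence $\mathbb ER_T\ge\sigma\sqrt{T/B}/12$. Combining the two bounds proves the theorem. ∎

### A.5 Proof of Theorem 4.7

Each message needs $2m+1\le B$ bits. Fix an epoch, padding the last one with zero gradients. For large $T$, we have $r:=r(H)\le4M$ and $\Lambda\le C\Gamma$.

Let $Z_j=\theta_{t_0+j}-\tilde\theta_{t_0}$ and $\Delta_j=[Z_j-\bar Z_j]$. Lemma 4.6 and convexity give $\sum_j\Delta_j\le CPA^2+O(\log^2T)$.

Put $x_j=Z_j-Y_{j-1}$. The choice of $y_j$ ensures $\langle y_j,x_j\rangle_H\ge[x_j]-2\Delta_j$. Also $Z_j-Z_{j-1}\in\mathcal G$. Therefore

$$\begin{aligned}
\|x_j\|_H^2&\le\|Z_{j-1}-Y_{j-1}\|_H^2+2[x_j],\\
\|Z_j-Y_j\|_H^2&\le\|x_j\|_H^2-4[x_j]+8\Delta_j+4r^2 .
\end{aligned}$$

Summing these inequalities and using $[Z_j-Y_j]\le[x_j]+2r^2$ gives
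$$\sum_j[Z_j-Y_j]\le\tfrac12\|Z_0\|_H^2+4\sum_j\Delta_j+4Pr^2 .$$
Lemma 4.6 also applies to $Y$, so

$$\sum_{j=1}^P[Z_j-\hat Y_j]\le CPA^2+O(\log^2T). \tag{9}$$

Consider the uncompressed decisions $w_t^*=\nabla\Phi(\eta\theta_{t-1})$. Taylor's formula and Lemma 3.6 give

$$\sum_t\langle g_t,w_t^*\rangle+h(\theta_T)\le\frac3\eta+\frac92\eta M^2T. \tag{10}$$

We have $\|Z_j\|=O(P)$ and $\|\hat Y_j\|\le P^2\|\hat Y_j\|_H=O(P^3)$. For $t=t_0+j+1$, expanding $\nabla\Phi$ at $\eta\tilde\theta_{t_0}$ yields

$$\begin{aligned}
\langle g_t,w_t-w_t^*\rangle&=\eta\big\langle g_t,(H-P^{-4}I)(\hat Y_j-Z_j)\big\rangle+O(\eta^2P^6)\\
&\le\eta[Z_j-\hat Y_j]+O(\eta/P+\eta^2P^6).
\end{aligned}$$

By (3), (9) and (10),
$$R_T\le\frac3\eta+C\eta A^2T+O\Big(\frac{\eta T\log^2T}P+\eta^2TP^6\Big).$$
The choices of $\eta$ and $P$ complete the proof. ∎

### A.6 Proof of Proposition 4.8

**(a)** The upper bounds follow from $\psi=\|u\|^2$. Conversely, let $\lambda>\operatorname{osc}\psi$. Then $\psi(u)-\lambda\|u\|^2$ has an interior maximum on $\mathbb B_2$, and there $(\nabla^2\psi)^{-1}\succeq I/(2\lambda)$. Monotonicity of $r$ and $\ell$ gives the lower bounds.

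**(b)** For $M$, the upper bound again uses $\|u\|^2$. If $r((\nabla^2\psi)^{-1})\le r_0$ on $\mathcal W$, then $\psi$ is $r_0^{-2}$-strongly convex, so $\operatorname{osc}\psi\ge\operatorname{diam}(\mathcal W)^2/(8r_0^2)$.

For $\Gamma$, note that Jensen's inequality gives $\sqrt{(2/\pi)\operatorname{tr}H}\le\ell(H)\le\sqrt{\operatorname{tr}H}$. Let $\kappa=\operatorname{gw}(\mathcal W)$ and use the Gaussian smoothing $\Psi(x)=\mathbb Eh(x+\xi)-\kappa$, as in Abernethy et al. (2014). It satisfies $h-\kappa\le\Psi\le h$ and
$$\operatorname{tr}\nabla^2\Psi(x)=\mathbb E\langle\xi,\nabla h(x+\xi)\rangle\le\kappa.$$
Lemma A.1 gives $\Gamma\le2\kappa$. Conversely, the potential of Lemma 3.6 has $\operatorname{tr}\nabla^2\Phi\le15\Gamma^2$. The heat equation then gives $\kappa/\Gamma\le\mathbb E\Phi(\xi/\Gamma)\le3+15/2$.

**(c) and (d), lower bounds on $\Gamma$.** Let $p',q'$ be the conjugate exponents, and recall that $\operatorname{vol}(\mathbb B_p)^{1/d}\asymp d^{-1/p}$. Suppose $\ell((\nabla^2\psi)^{-1})\le\ell_0$ on $\mathbb B_p$. Urysohn's inequality, $\operatorname{gw}(S)\ge cd\operatorname{vol}(S)^{1/d}$, implies
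$$\det(\nabla^2\psi)^{1/d}\ge cd^{2-2/q}/\ell_0^2 .$$
By convexity, the injective map $\nabla\psi$ sends $\mathbb B_p/2$ into $2(\operatorname{osc}\psi)\mathbb B_{p'}$. Comparing volumes gives $\ell_0^2\operatorname{osc}\psi\ge cd^{3-2/p-2/q}$. In addition, $\ell(H)\ge c\sqrt{H_{11}}$ gives $\partial_{11}\psi\ge c/\ell_0^2$, so $\ell_0^2\operatorname{osc}\psi\ge c$.

**(c), upper bound.** First let $p<\infty$ and $1/p+1/q\le3/2$. Take $\psi(u)=\sum_j\varphi(u_j)$, where $\varphi(0)=\varphi'(0)=0$ and
$$\varphi''(x)=(1+d^{1/p}|x|)^{-2p/q'}.$$
On $\mathbb B_p$ we have $\sum_j(1+d^{1/p}|u_j|)^p\le2^pd$. Thus, for $H=\nabla^2\psi(u)^{-1}$,
$$\ell(H)\le\big(\mathbb E\|H^{1/2}\xi\|_{q'}^{q'}\big)^{1/q'}\le C_{p,q}\,d^{1/q'} .$$
Since $-2p/q'\le p-2$, integrating twice gives $\operatorname{osc}\psi\le C_pd^{1-2/p}$. This proves the bound. The remaining cases follow because $\Gamma$ is monotone and homogeneous in $\mathcal W$. For $p=\infty$, use $\mathbb B_\infty\subset\sqrt d\,\mathbb B_2$. For $1/p+1/q>3/2$, increase $p$ until equality holds.

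**(d), remaining bounds.** The choice $\varphi''=(1+d|x|)^{-2}$ gives $\ell\le2d$ and $\operatorname{osc}\psi\le1/d$. The choice $\varphi''=(1+d|x|)^{-1}$ gives $r^2\le2d$ and $\operatorname{osc}\psi\le\ln(1+d)/d$. Finally, random sign vectors force regret $c\sqrt{T\log2d}$ on any algorithm for large $T$. Optimizing $\eta$ in (10) therefore gives $M\ge c\sqrt{\log2d}$. ∎

### A.7 Proof of Theorem 5.1

We have $w_t-u=(x_t-u)+(t-1)(x_t-x_{t-1})$, with any $x_0\in\mathcal W$. Unbiasedness and convexity give
$$\mathbb E\langle g_t,w_t-u\rangle\ge\mathbb E\big[tf(x_t)-(t-1)f(x_{t-1})\big]-f(u).$$
Sum over $t$ and apply Theorem 4.1, 4.2 or 4.7. ∎

## B Proof of Supporting Lemmas

### B.1 Proof of Lemma 3.5

We use the convex hull form of the majorizing measure theorem (Talagrand, 1987; 2005, Section 2.1). *For a compact set $S\ni0$ in a Euclidean space, there are vectors $t_1,t_2,\dots$ with $\|t_k\|\sqrt{\log(k+1)}\le C\operatorname{gw}(S)$ such that $S$ lies in the closed convex hull of $\{\pm t_k\}$.*

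Apply this to $2\mathcal G$ with the inner product $\langle\cdot,\cdot\rangle_H$. The support functions of $\operatorname{conv}\{\pm t_k:k\le N\}$ increase to a limit that strictly exceeds $h_{\mathcal G}$ on the unit sphere. By compactness, one of these finite hulls, say $\mathcal C$, contains $\mathcal G$.

Encode $\pm t_k$ by a sign bit and the Elias gamma code of $k$, using $2\lfloor\log_2k\rfloor+2$ bits. After renaming, $\mathcal C=\operatorname{conv}\{a_k\}$ with $\|a_k\|_H^2\le\Lambda_0^2/L_k$ and $\Lambda_0\le C\ell(H)$.

We now reduce the correlations. Let $\nu_0(x)=\max_k\langle a_k,x\rangle_H$. Let $c_k$ be the $H$-projection of $a_k$ onto $\mathcal C/2$, and put $b_k=a_k-c_k$. The optimality condition for the projection gives
$$\tfrac12\nu_0(b_k)=\langle c_k,b_k\rangle_H\le\tfrac14\|a_k\|_H^2 .$$
Since $\pm b_j\in\frac32\mathcal C$, we get $|\langle b_j,b_k\rangle_H|\le3\Lambda_0^2/(4L_k)$, and likewise with $L_j$ in place of $L_k$. Moreover, $\nu_0(x)\le\max_k\langle b_k,x\rangle_H+\frac12\nu_0(x)$ for all $x$, so $\mathcal C\subset\operatorname{conv}\{2b_k\}$. Take $p_k=2L_kb_k$ and $\Lambda^2=3\Lambda_0^2$. The construction preserves symmetry. ∎

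### B.2 Proof of Lemma 3.6

The numbers $M$ and $\Gamma$ are positive, by Proposition 4.8(a) applied to a ball inside $\mathcal W$. Choose regularizers $\psi_1,\psi_2$ with values in $[-1,0]$ on $\mathcal W$ such that $r((\nabla^2\psi_1)^{-1})\le2M$ and $\ell((\nabla^2\psi_2)^{-1})\le2\Gamma$. Their sum $\psi$ satisfies both bounds.

Let $\Phi_0(x)=\max_{u\in\mathcal W}\{\langle x,u\rangle-\psi(u)\}$. Then $h\le\Phi_0\le h+2$, and the maximizer $u(x)=\nabla\Phi_0(x)$ is Lipschitz. By uniform continuity, there is an $\epsilon>0$ with the following property. For every $x_0$, with $Q=\nabla^2\psi(u(x_0))$, we have $\nabla^2\psi\succeq Q/2$ on the convex hull of $u(x_0+2\epsilon\mathbb B_2)$.

For $x,x'\in x_0+2\epsilon\mathbb B_2$, the optimality conditions give
$$\langle x-x',u(x)-u(x')\rangle\ge\tfrac12\|u(x)-u(x')\|_Q^2 .$$
By Cauchy–Schwarz, the left side is then at most $2\|x-x'\|_{Q^{-1}}^2$.

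Let $\Phi$ be the convolution of $\Phi_0$ with an even smooth density supported in a ball of radius at most $\epsilon$, small enough that $\Phi_0\le\Phi\le\Phi_0+1$. The last bound survives convolution, so $\nabla^2\Phi(x_0)\preceq2Q^{-1}$. This gives the claims on $r$ and $\ell$. The remaining claims hold because $\nabla\Phi$ is a mollification of a function with values in $\mathcal W$. ∎

### B.3 Proof of Lemma 4.3

We use the Gaussian correlation inequality of Hu (1997). *If $f_1,f_2\in L^2(\gamma)$ are convex and $f_2$ is even, then $\mathbb E[f_1(\xi)f_2(\xi)]\ge\mathbb Ef_1(\xi)\,\mathbb Ef_2(\xi)$.*

Suppose $Y$ has density proportional to $e^F$ with respect to $\gamma$, where $F$ is convex and Lipschitz. For any $b$, the density of $Y-b$ with respect to $\gamma$ is proportional to $\exp(F(y+b)-\langle b,y\rangle)$, which is convex. Taking $f_2=h_V$ gives

$$\mathbb Eh_V(Y-b)\ge\operatorname{gw}(V). \tag{11}$$

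**The uncertainty functional.** Let $\mu$ be a finitely supported law. For a real function $\lambda$ on its support, put $F_\lambda(y)=\max_x\{\langle x,y\rangle+\lambda(x)\}$. Define
$$J(\mu)=\inf_\lambda\big\{\ln\mathbb Ee^{F_\lambda(\xi)}-\mathbb E_\mu\lambda\big\}.$$
The point mass at $0$ has $J=0$. The choice $\lambda(x)=-\|x\|^2$ has $F_\lambda(y)\le\|y\|^2/4$, and $\mathbb Ee^{\|\xi\|^2/4}=2^{d/2}$. Hence

$$J(\mu)\le\mathbb E_\mu\|X\|^2+d/2. \tag{12}$$

For any pair $(X,Y)$ with $X\sim\mu$ and $\mathrm{KL}(P_Y\|\gamma)<\infty$, the Gibbs variational inequality gives
$$\mathbb E[\langle X,Y\rangle+\lambda(X)]\le\mathbb EF_\lambda(Y)\le\mathrm{KL}(P_Y\|\gamma)+\ln\mathbb Ee^{F_\lambda(\xi)} .$$
Therefore

$$J(\mu)\ge\mathbb E\langle X,Y\rangle-\mathrm{KL}(P_Y\|\gamma). \tag{13}$$

Equality is attained. Indeed, the objective defining $J$ is unchanged when a constant is added to $\lambda$, and it is at least $\max\lambda-\mathbb E_\mu\lambda$. It therefore has a minimizer $\lambda$. Draw $Y$ with density proportional to $e^{F_\lambda}$ with respect to $\gamma$, and let $X$ be the almost surely unique maximizer in $F_\lambda(Y)$. The derivative of the objective in $\lambda(x)$ is $\mathbb P(X=x)-\mu(x)$, so $X\sim\mu$. Both inequalities leading to (13) are now equalities. We call this pair the *optimal coupling* of $\mu$. Its $Y$ satisfies (11).

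**The opponent.** Let $\chi_t=\mathbf 1\{\tau\ge t\}$, a function of $v_{1:t-1}$. Let $o_t=(b_{1:t},\chi_{1:t})$ for $t\le P$, and $o_{P+1}=o_P$. Let $\mu_t$ be the law of $X_{t-1}$ given $o_t$. It is determined by the player and by the opponent's strategy in earlier rounds.

In round $t$, the opponent draws $Y_t$ from its conditional law given $X_{t-1}$ in the optimal coupling of $\mu_t$. If $\chi_t=1$, it plays
$$v_t\in\arg\max_{v\in V}\langle v,Y_t-b_t\rangle,$$
and otherwise it plays $0$. Applying (11) conditionally on $o_t$ gives

$$\mathbb E\langle v_t,Y_t\rangle\ge\mathbb E\langle v_t,b_t\rangle+\operatorname{gw}(V)\,\mathbb E\chi_t. \tag{14}$$

Now apply (13) to $(X_t,Y_t)$, conditionally on $o_{t+1}$. The chain rule for relative entropy and the optimality of the coupling give

$$\begin{aligned}
\mathbb EJ(\mu_{t+1})&\ge\mathbb E\langle X_{t-1}+v_t,Y_t\rangle-\mathbb E\,\mathrm{KL}(P_{Y_t|o_t}\|\gamma)-I(Y_t;o_{t+1}\mid o_t)\\
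&=\mathbb EJ(\mu_t)+\mathbb E\langle v_t,Y_t\rangle-I(Y_t;o_{t+1}\mid o_t).
\end{aligned} \tag{15}$$

The information term vanishes for $t=P$. For $t<P$, the move $b_{t+1}$ is independent of $Y_t$ given $(v_{1:t},b_{1:t})$, and $\chi_{1:t}$ is a function of $v_{1:t}$. Writing Ent for Shannon entropy, we get
$$I(Y_t;o_{t+1}\mid o_t)\le I(v_{1:t};b_{t+1}\mid b_{1:t})+\operatorname{Ent}(\chi_{t+1}\mid\chi_{1:t}).$$
The entropy terms sum to $\operatorname{Ent}(\tau)\le\ln P$. Summing (15), and using (14), $J(\mu_1)=0$ and (12), proves the lemma. ∎

### B.4 Proof of Lemma 4.6

Lemma 3.5 gives $\nu(p_k)\le\Lambda^2$ and $\|p_k\|_H^2\le\Lambda^2L_k$. It also gives $[g]\le r(H)^2\le\Lambda^2$ for $g\in\mathcal G$.

Let $\pi_s$ be the top priority after step 1 of slot $s$, or $\Lambda^2$ if the stack is then empty. At that moment $\nu(e)\le2\pi_s$. If there was no push, this is the rule itself. After a push, $\nu(e)\le\pi_s+\Lambda^2\le2\pi_s$.

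A push of $k$ with priority $\pi$ lowers $\|e\|_H^2$ by $2L_k\pi-\|p_k\|_H^2\ge L_k\pi$, and that entry is served in at most $L_k$ slots. Over $S=mP$ slots, the pushes therefore lower $\|e\|_H^2$ by at least $\sum_s\pi_s-S\Lambda^2$ in total. Step 3 raises it by at most $\pi_s/2+\Lambda^2/64$. Since $\|e\|_H^2\ge0$,
$$\sum_{s\le S}\pi_s\le2\|z_0\|_H^2+3S\Lambda^2 .$$

At the end of slot $s$, the error $z_s-\hat z_s$ equals $e$ plus the vectors on the stack. Priorities more than double along the stack. So if the stack holds $j$ entries after step 1, then $\pi_s\ge2^j\Lambda^2\ge(j+1)\Lambda^2$. Consequently
$$[z_s-\hat z_s]\le2\pi_s+\Lambda^2/8+j\Lambda^2\le3\pi_s .$$

For a slot $s$ of round $j$, we have $[Z_j-\frac{16}mz_s]\le2r(H)^2$. Averaging over slots gives
$$\sum_j[Z_j-\hat Z_j]\le2Pr(H)^2+\frac{16}{m^2}\big(6\|z_0\|_H^2+9mP\Lambda^2\big).$$
Since $z_0=\frac m{16}Z_0$, this is the stated bound. Finally, the completed codewords have total length at most $mP$, so $\|\hat z_s\|_H\le\Lambda mP$ and $\|\hat Z_j\|_H\le16\Lambda P$. ∎

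### B.5 Proof of Lemma A.1

Let $\mathcal Q=\{Q\succ0:\ r(Q^{-1})\le r_0,\ \ell(Q^{-1})\le\ell_0\}$. This set is preserved by adding positive semidefinite matrices. It is closed, because $\mathcal G$ contains a ball and so the first constraint bounds $Q$ away from singular matrices.

It is also convex. For the first constraint, each map $Q\mapsto g^\top Q^{-1}g$ is convex. For the second, diagonalize two given matrices simultaneously by congruence. On the segment between them, $Q^{-1}=S\operatorname{diag}(\lambda)^{-1}S^\top$, where $S$ is fixed and $\lambda$ is affine in $Q$. Thus
$$\ell(Q^{-1})=F(\lambda_1^{-1/2},\dots,\lambda_d^{-1/2}),\qquad F(\sigma)=\mathbb Eh_{\mathcal G}\big(S\operatorname{diag}(\sigma)\xi\big).$$
The function $F$ is convex and even in each coordinate, so it is nondecreasing on the positive orthant. Since $\lambda\mapsto\lambda^{-1/2}$ is convex, the composition is convex.

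Now let $R(u)=\sup_x\{\langle u,x\rangle-\Psi(x)\}$. This function is convex and takes values in $[0,\kappa]$ on $\mathcal W$. By Alexandrov's theorem (Evans and Gariepy, 1992, Sections 6.3–6.4), it has a second-order expansion, with Hessian $Q(u)$, at almost every interior point. Moreover, its distributional Hessian dominates $Q(u)\,du$.

Fix such a point $u$. Since $\Psi\ge h-\kappa$ and $u$ is interior, the supremum defining $R(u)$ is attained at some $x$, and $x=\nabla R(u)$. For any $Q\succ Q(u)$ and all small $y$,
$$R(u+y)\le R(u)+\langle x,y\rangle+\tfrac12\|y\|_Q^2 .$$
Taking $y=Q^{-1}z$ with $z$ small, we obtain
$$\Psi(x+z)\ge\langle u+y,x+z\rangle-R(u+y)\ge\Psi(x)+\langle u,z\rangle+\tfrac12\|z\|_{Q^{-1}}^2 .$$
So $Q^{-1}$ touches $\Psi$, and $Q\in\mathcal Q$. By closedness, $Q(u)\in\mathcal Q$.

Finally, set $\psi(u)=4(R*\varphi)(u/2)$, where $\varphi$ is a smooth probability density supported in a sufficiently small ball around $0$. Then $\psi$ is smooth near $\mathcal W$, and $\operatorname{osc}\psi\le4\kappa$. Its Hessian dominates an average of matrices in $\mathcal Q$, and hence lies in $\mathcal Q$. Substituting $\psi$ into (1) proves the lemma. ∎
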